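# Optimal Estimation of Every Spectral Sum of a Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants in the error and in the number of samples, how well $\operatorname{tr}f(\rho)$ can be estimated from samples of an unknown state $\rho$, for every bounded function $f$ and every dimension $d\ge3$. The optimum is always attained by the polynomial observable that Chen, Gao and Wang (2026) used for the von Neumann entropy, with a suitable polynomial. As an application, we close the polylogarithmic gaps for Tsallis entropies of order below 2. The main tool is a converse to their variance formula: its divided differences bound from below the variance of every unitarily invariant observable.

## 1 Introduction

Many properties of a probability distribution have the form $\sum_i f(p_i)$. The optimal estimators for Shannon entropy approximate $f$ by a polynomial, which can be estimated without bias [JVHW15, WY16]. Duality arguments [VV11, PW19] show that such additive estimators are nearly optimal for broad classes of $f$.

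The quantum counterpart is the *spectral sum* $\operatorname{tr}f(\rho)$. For the von Neumann entropy, Chen, Gao and Wang [CGW26] obtained the optimal sample complexity by measuring a single observable, whose outcome $\widehat F_p$ has mean $\operatorname{tr}p(\rho)$ for a polynomial $p$. The matching lower bound comes from a master theorem of Wang [Wan26], which gives a sufficient condition for a spectral sum to be hard; see also [FOW26]. Upper bounds have been found case by case, for example for the whole spectrum [BST26] and for Tsallis entropies [CW25, CW26]. For the latter, polylogarithmic gaps remain.

The estimator of [CGW26] is rigid. It does not separate small eigenvalues from large ones, and it uses only permutations consisting of one cycle. This suggests a question:

> *Is there any spectral sum for which a general measurement does substantially better?*

We show that there is none.

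**Theorem 1.1.** *There is a universal constant $C$ with the following property. Let $d\ge3$ and let $f:[0,1]\to\mathbb R$ be bounded. Suppose that some estimator using $N\ge1$ samples finds $\operatorname{tr}f(\rho)$ to within $\varepsilon>0$ with probability at least $2/3$, for every $d$-dimensional state $\rho$. Then, for some polynomial $p$, the estimator $\widehat F_p$ on $CN$ samples has root-mean-square error at most $C\varepsilon$ for every $\rho$.*

We also identify the optimal error. For $y\in[0,1]$, define a radius, a window and its right endpoint by
$$r(y)=\min\left\{\sqrt{\frac{dy}{n}}+\frac dn,\ \sqrt{\frac{1-y}{n}}+\frac1n\right\},\qquad I_y=[y-r(y),\,y+r(y)]\cap[0,1],\qquad b(y)=\max I_y .$$
For integers $k\ge0$, put $w_{y,k}(x)=x+1/d+2^{-k}x/b(y)$ and
$$E_{y,k}(f)=\inf_{\deg q\le k}\ \sup_{x\in I_y}\frac{|f(x)-q(x)|}{w_{y,k}(x)},\qquad \mathcal A_n(f)=\inf_{a\in\mathbb R}\ \sup_{y,k}E_{y,k}(f-ax).$$

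**Theorem 1.2.** *There is a universal constant $C$ such that the following hold for all $d\ge3$, $n\ge C$ and bounded $f$.*

1. *For every $\varepsilon>\mathcal A_n(f)$, some $\widehat F_p$ has root-mean-square error at most $C\varepsilon$ for every state, whenever it is run on at least $Cn$ samples.*
2. *If an estimator uses at most $n/C$ samples and has error at most $\varepsilon$ with probability at least $2/3$ for every state, then $\varepsilon\ge\mathcal A_n(f)/C$.*

The two regimes in [CGW26] correspond to the two branches of $r(0)\asymp\min\{d/n,n^{-1/2}\}$. For powers we obtain the following.

**Corollary 1.3.** *Fix $\alpha\in(0,1)\cup(1,2)$. For $d\ge3$ and $n\ge C_\alpha$, the minimax error of estimating $\operatorname{tr}\rho^\alpha$ from $n$ samples is*
$$\Theta_\alpha\!\left(\frac{1+d^{1-\alpha}}{\sqrt n}+\sup_{0<x\le\tau}\frac{x^\alpha}{x+1/d}\right),\qquad \tau=\frac{r(0)}{\log^2\min\{d,n\}}.$$

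Table 1 lists the resulting sample complexities for small $\varepsilon$.

| Order | Previous upper bound | Previous lower bound | This work |
|---|---|---|---|
| $0<\alpha<1$ | $O\big(\frac{d^{1+1/\alpha}}{\varepsilon^{1/\alpha}}+\frac{d^{2-2\alpha}}{\varepsilon^2}\big)$ [CW26] | the same up to polylogarithms [Wan26] | $\Theta\big(\frac{d^{1+1/\alpha}}{\varepsilon^{1/\alpha}\log^2d}+\frac{d^{2-2\alpha}}{\varepsilon^2}\big)$ |
| $1<\alpha<2$, worst $d$ | $\widetilde O(\varepsilon^{-2/(\alpha-1)})$ [CW25] | $\widetilde\Omega(\varepsilon^{-2/(\alpha-1)})$ [Wan26] | $\Theta\big(\frac{\varepsilon^{-2/(\alpha-1)}}{\log^4(1/\varepsilon)}\big)$ |

*Table 1: Sample complexity of Tsallis entropy estimation.*

### 1.1 Technique Overview

**Prior approaches.** The lower bounds of [Wan26, FOW26] compare two ensembles whose spectra are random, so they need the functional to concentrate. We compare fixed spectra, which requires no regularity of $f$.

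**The polynomial.** We approximate $f$ on each window and join the pieces with binomial tail probabilities. A related gluing appears in the classical setting in [HS21]. The variance bound extends the argument of [CGW26] to a concave radius function, with a separate treatment of nearly pure states.

**A converse to the variance formula.** The variance of $\widehat F_p$ is governed by divided differences of $p'$. Consider instead an arbitrary invariant observable, and perturb a diagonal state along a cycle of off-diagonal entries. The characteristic polynomial changes only through the product of these entries. Hence a high-order derivative of the mean equals a divided difference of its *gradient*. This gives a bound of Bhattacharyya type [Bha46] that involves first derivatives only.

**From gradients to hard instances.** Next to a cluster of $M$ eigenvalues, the converse forces the gradient of every test to be very close to a polynomial of degree $O(\log M)$. We move other eigenvalues while the cluster compensates their low moments, and the test barely changes. Approximation duality and iterated rounding [BF81] decide which eigenvalues to move.

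## 2 Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences, and $n$ exceeds a large constant. We write $N^{\underline j}=N(N-1)\cdots(N-j+1)$, and $h[x_1,\dots,x_j]$ for a divided difference. We work in an eigenbasis, so $\rho=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Subtracting $ax$ from $f$ changes $\operatorname{tr}f(\rho)$ by a known constant, and we do so freely.

### 2.1 Windows

The function $r$ is concave and at most $2/\sqrt n$. Put
$$M(y)=\min\{d,1/b(y)\},\qquad k(y)=1+\lceil\log_2M(y)\rceil,\qquad \sigma(y)=y(1-y)+r(y).$$

**Lemma 2.1.** *For $x,y\in[0,1]$ and $u=|x-y|/r(y)$,*
$$r(x)\le(1+\sqrt u)\,r(y),\qquad M(x)\le(3+2u)M(y),\qquad nr(y)^2\asymp M(y)\sigma(y).\tag{1}$$
*On $I_y$,*
$$w_{y,k(y)}(x)\le2(x+1/d),\qquad w_{y,k}(x)\le C2^{-k}\quad(k\le k(y)).\tag{2}$$
*For $x<x'$ in $I_y$,*
$$(x'-x)/x'\le6r(y)/b(y).\tag{3}$$

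*Proof.* For the first bound in (1), use the branch of $r$ that is active at $y$ and the subadditivity of the square root.

If $d>\sqrt n$, then $b\ge n^{-1/2}$ everywhere, so always $M\le\sqrt n$. The second bound follows from $1/M(y)\le1/M(x)+(1+u)r(y)$.

For the third, both sides are comparable to $\min\{dy+d^2/n,1\}$ if $y\le1/2$, and to $1-y+1/n$ otherwise.

The bounds (2) follow from $x\le b$ and $2M\le2^{k(y)}\le4M$. For (3), if $y\ge2r$ then $x'\ge b/3$, and otherwise $b\le3r$. ∎

### 2.2 Permutation observables

Let $p(x)=\sum_ka_kx^k$ be real, of degree at most $N$. Following [CGW26], set $G_p=a_0d\,I+\sum_{k\ge1}a_k\mathcal C_k$, where $\mathcal C_k$ is the average of all $k$-cycles on $N$ registers and $\mathcal C_1=I$. The outcome of measuring $G_p$ is $\widehat F_p$. For every matrix $A$ of trace one, $\operatorname{tr}(G_pA^{\otimes N})=\operatorname{tr}p(A)$.

We use the quantum Hoeffding decomposition [GB10, CGW26] in a Gaussian form. Its link with Taylor coefficients also appears in [BST26]. All Gaussians below are centered, complex and circularly symmetric.

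Let $X$ be the traceless Gaussian matrix with
$$\mathbb E|\operatorname{tr}(AX)|^2=\operatorname{tr}(\rho A^\dagger A)-|\operatorname{tr}(\rho A)|^2 .$$
Its off-diagonal entries $X_{il}$ are independent, with variance $\lambda_i$. Its diagonal is independent of them and has covariance $\operatorname{diag}(\lambda)-\lambda\lambda^{\mathsf T}$.

**Lemma 2.2.** *Let $G$ be a permutation-invariant observable on $N$ registers, and let $F(A)=\operatorname{tr}(GA^{\otimes N})$. For traceless $H$, let $F_j(H)$ be the part of $F(\rho+H)$ of degree $j$ in $H$. Then*
$$\operatorname{Var}_\rho(G)=\sum_{j=1}^N\frac{\mathbb E|F_j(X)|^2}{N^{\underline j}}.$$

*Proof.* By continuity, assume that $\rho$ is invertible. Choose a basis $A_0=I,A_1,A_2,\dots$ that is orthonormal for $\operatorname{tr}(\rho A^\dagger B)$, and expand $G$ in its tensor products. The variance is the sum of the squared moduli of all coefficients other than that of $I^{\otimes N}$.

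The variables $\xi_i=\operatorname{tr}(A_iX)$, $i\ge1$, are independent standard Gaussians. A term $a\xi^\gamma$ of $F_j(X)$ comes from $N^{\underline j}/\gamma!$ tensor products with equal coefficients. These contribute $|a|^2\gamma!/N^{\underline j}$ to the variance. The monomials $\xi^\gamma$ are orthogonal with $\mathbb E|\xi^\gamma|^2=\gamma!$, which proves the identity. ∎

## 3 The estimator

Fix $\varepsilon>\mathcal A_n(f)$. After subtracting a linear function from $f$, there are polynomials $q_{y,k}$ of degree at most $k$ with
$$|f-q_{y,k}|\le\varepsilon\,w_{y,k}\quad\text{on }I_y.\tag{4}$$
Let $B$ be a large universal constant.

**Algorithm 1** (spectral sum estimator).

1. Choose $0=y_0<\dots<y_J=1$ so that each integral $\int_{y_m}^{y_{m+1}}\mathrm dy/r(y)$ lies in $[1/100,1/50]$. Put $r_m=r(y_m)$, $M_m=M(y_m)$, $k_m=k(y_m)$ and $Q_m=q_{y_m,k_m}$.
2. For $0<m<J$, put $D_m=\lceil Bk_mn/M_m\rceil$ and
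$$\Phi_m(x)=\sum_{i\ge D_my_m}\binom{D_m}{i}x^i(1-x)^{D_m-i}.$$
3. Set $p=Q_0+\sum_{0<m<J}(Q_m-Q_{m-1})\Phi_m$.
4. Measure $G_p$ on $\rho^{\otimes N}$ and return the outcome.

For $j\ge1$, define the concave function $\varrho_j(x)=r(x)+\sqrt{jx(1-x)/n}$.

**Lemma 3.1 (Glued polynomial).** *The polynomial $p$ has degree at most $Cn$. For $x\in[0,1]$, $z\in\mathbb C$ and $j\ge1$,*
$$|p(x)-f(x)|\le C\varepsilon(x+1/d),\tag{5}$$
$$|p'(z)|\le C^j\varepsilon/\varrho_j(x)\qquad\text{if }|z-x|\le c\varrho_j(x).\tag{6}$$

The proof is in Appendix A. Summing (5) over the eigenvalues gives the first of the next two propositions.

**Proposition 3.2 (Bias).** *For every state, $|\mathbb E\widehat F_p-\operatorname{tr}f(\rho)|\le C\varepsilon$.*

**Proposition 3.3 (Variance).** *If $N\ge Cn$, then $\operatorname{Var}\widehat F_p\le\varepsilon^2$ for every state.*

## 4 Variance analysis

Expanding the resolvent in Cauchy's formula for $\operatorname{tr}p(\rho+H)$ gives
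$$F_j(H)=\frac1j\sum_{i_1,\dots,i_j}p'[\lambda_{i_1},\dots,\lambda_{i_j}]\,H_{i_1i_2}H_{i_2i_3}\cdots H_{i_ji_1}.\tag{7}$$
This is the kernel representation of [CGW26]. The next two lemmas adapt the two steps of their kernel bound.

### 4.1 Divided differences and cycle sums

**Lemma 4.1.** *Let $\varrho$ be positive and concave on an interval. Suppose that, for each $x$ in the interval, $h$ is holomorphic and bounded by $A/\varrho(x)$ on $|z-x|\le c\varrho(x)$. Then, for points of the interval,*
$$|h[x_1,\dots,x_a]|\le Ac^{1-a}\prod_{l=1}^a\varrho(x_l)^{-1}.$$

*Proof.* Let $t$ be uniform on the simplex. The Hermite–Genocchi formula, Cauchy's estimate and concavity give
$$|h[x_1,\dots,x_a]|\le Ac^{1-a}\,\mathbb E\,\varrho\Big(\sum_lt_lx_l\Big)^{-a}\le Ac^{1-a}\,\mathbb E\Big(\sum_lt_l\varrho(x_l)\Big)^{-a}.$$
By the Feynman parameter identity, the last expectation equals $\prod_l\varrho(x_l)^{-1}$. ∎

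**Lemma 4.2.** *Let $Z$ have independent standard Gaussian entries. If $|a(i_1,\dots,i_j)|^2\le\prod_lq_{i_l}$, where $q_i\ge0$, then*
$$\mathbb E\Big|\sum a(i_1,\dots,i_j)Z_{i_1i_2}\cdots Z_{i_ji_1}\Big|^2\le j\Big(\sum_iq_i+j\max_iq_i\Big)^j.$$

*Proof.* Let $Q=\operatorname{diag}(q)$, let $\gamma$ be the cyclic shift of $[j]$, and let $U_\pi$ permute the tensor factors. By Wick's formula, the left side is at most $\sum_\pi\operatorname{tr}(Q^{\otimes j}U_{\gamma^{-1}\pi^{-1}\gamma\pi})$. The map $\pi\mapsto\pi^{-1}\gamma\pi$ is $j$-to-one, so this is at most $j\sum_\pi\operatorname{tr}(Q^{\otimes j}U_\pi)$.

Now build $\pi$ one element at a time. Opening a new cycle contributes a factor $\operatorname{tr}Q$. Each of the fewer than $j$ possible insertions into an existing cycle contributes a factor at most $\|Q\|$. ∎

### 4.2 Proof of Proposition 3.3

By continuity, assume that $\rho$ is invertible. Fix $j\le\deg p\le Cn$. Then $\varrho_j\le C$, so after decreasing $c$, the discs in (6) have radius at most $1/8$.

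Let $Y$ have independent Gaussian entries with variances $v_{il}=\lambda_i$ for $i\ne l$, and $v_{ii}=\lambda_i(1-\lambda_i)$. The matrix $\operatorname{diag}(\lambda)-\lambda\lambda^{\mathsf T}$ is a graph Laplacian, so it is at most twice its diagonal. Adding an independent Gaussian cannot decrease the mean square of a holomorphic polynomial. Hence
$$\mathbb E|F_j(X)|^2\le2^j\,\mathbb E|F_j(Y)|^2 .$$

Call $q$ *admissible* if $\sum_iq_i+j\max_iq_i\le Cn$. For $x\le3/4$, the definitions give
$$x/\varrho_j(x)^2\le\min\{n(1/d+4x),\ 4n/j\}.\tag{8}$$

*Case 1: all eigenvalues are at most $3/4$.* By (6) and Lemma 4.1,
$$\big|p'[\lambda_{i_1},\dots,\lambda_{i_j}]\big|\prod_l\sqrt{v_{i_li_{l+1}}}\le C^j\varepsilon\prod_l\sqrt{q_{i_l}},\tag{9}$$
where $i_{j+1}=i_1$ and $q_i=\lambda_i/\varrho_j(\lambda_i)^2$. This $q$ is admissible by (8).

*Case 2: $\lambda_1=1-s$ with $s<1/4$.* Suppose that the index $1$ occurs $a$ times in $(i_1,\dots,i_j)$, and let $x_1,\dots,x_{j-a}$ be the other eigenvalues that occur. The residue formula for divided differences gives
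$$p'[\lambda_{i_1},\dots,\lambda_{i_j}]=\frac{p'}{(z-\lambda_1)^a}[x_1,\dots,x_{j-a}]+\frac{p'}{\prod_l(z-x_l)}[\underbrace{\lambda_1,\dots,\lambda_1}_a],$$
where a term without nodes is zero. By Lemma 4.1, the first term is at most $C^j\varepsilon\prod_l\varrho_j(x_l)^{-1}$ and the second is at most $C^j\varepsilon\varrho_j(\lambda_1)^{-a}$.

The first term therefore satisfies (9) with $q_1=1$ and the other $q_i$ as before.

For the second term, at most $j-a$ steps of the cycle go from $1$ to another index, and $v_{11}\le s$. Thus
$$\prod_lv_{i_li_{l+1}}\le s^a\prod_l(x_l/s).$$
So this term satisfies (9) with $q_1=s/\varrho_j(\lambda_1)^2\le Cn/j$ and $q_i=\lambda_i/s$ for $i>1$. Both choices of $q$ are admissible, because $j\le Cn$.

In both cases, (7) and Lemma 4.2 give $\mathbb E|F_j(X)|^2\le\varepsilon^2(Cn)^j$. For $N\ge2\deg p$ we have $N^{\underline j}\ge(N/2)^j$. Lemma 2.2 then bounds the variance by $\varepsilon^2\sum_{j\ge1}(Cn/N)^j$, which is at most $\varepsilon^2$ when $N/n$ is large. ∎

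## 5 The lower bound

### 5.1 A converse to the variance formula

**Proposition 5.1.** *Let $G$ be an observable on $N$ registers that commutes with all permutations and all $U^{\otimes N}$. Let $F$ be its mean, and let $g_i=\partial F/\partial\lambda_i-\text{const}$, with the constant chosen so that $\sum_i\lambda_ig_i=0$. Then*
$$\operatorname{Var}_\rho(G)\ge\sum_S\frac{(|S|-1)!}{N^{|S|}}\,g[S]^2\prod_{i\in S}\lambda_i,\qquad g[S]=\sum_{i\in S}\frac{g_i}{\prod_{l\in S\setminus\{i\}}(\lambda_i-\lambda_l)},$$
*where $S$ ranges over the nonempty index sets whose eigenvalues are pairwise distinct.*

*Proof.* The term $j=1$ of Lemma 2.2 is $N^{-1}\sum_i\lambda_ig_i^2$. This accounts for the singletons.

The polynomial $F(A)$ is invariant under conjugation, so it is a polynomial in the coefficients of $\det(z-A)$. Let $\ell$ be its derivative with respect to these coefficients at $\chi(z)=\det(z-\rho)$. Then $\partial F/\partial\lambda_i=-\ell(\chi/(z-\lambda_i))$.

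Let $S=\{i_1,\dots,i_j\}$ with $j\ge2$. If $H$ is supported on the entries $(i_1,i_2),\dots,(i_j,i_1)$, then
$$\det(z-\rho-H)=\chi(z)-H_{i_1i_2}\cdots H_{i_ji_1}\frac{\chi(z)}{\prod_{i\in S}(z-\lambda_i)}.$$
By partial fractions, the coefficient of $H_{i_1i_2}\cdots H_{i_ji_1}$ in $F_j$ is $g[S]$. In particular, $g[S]=0$ if $j>N$.

The set $S$ has $(j-1)!$ cyclic orders. Evaluated at $X$, each corresponding monomial has mean square $\prod_{i\in S}\lambda_i$ and is orthogonal to all other monomials of degree $j$. Apply Lemma 2.2 and $N^{\underline j}\le N^j$. ∎

For the rest of this section, fix an estimator that uses $N$ samples and has error at most $\varepsilon$ with probability at least $2/3$. Assume that $\kappa=\sqrt{N/n}$ is below a small universal constant, which is chosen last.

A *test* is an observable as in Proposition 5.1 with $0\preceq G\preceq I$. Its variance is at most one. For spectra $\lambda,\lambda'$,
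$$|F(\lambda)-F(\lambda')|<\tfrac13\ \text{ for all tests}\quad\Longrightarrow\quad\Big|\sum_if(\lambda_i)-\sum_if(\lambda'_i)\Big|\le2\varepsilon.\tag{10}$$
Indeed, if the conclusion fails, threshold the estimate at the midpoint of the two values. Averaging the accepting operator over unitaries and permutations gives a test with a gap of at least $1/3$. We pad spectra with zeros when necessary.

### 5.2 Moving a few eigenvalues

Proposition 5.1 gives $|g_i|\le\sqrt{N/\lambda_i}$ for every test. Integrating along a segment,
$$|F(\lambda)-F(\lambda')|\le2\sqrt N\sum_i\Big|\sqrt{\lambda_i}-\sqrt{\lambda'_i}\Big|.\tag{11}$$

Put $h_0=n^{-1/2}$ and $\eta(h)=f(\frac15+h)-f(\frac15)$. Subtract a linear function from $f$ so that $\eta(h_0)=0$. We keep this normalization throughout the section.

**Lemma 5.2.** *If $x,x'\in[\frac15,\frac12]$ and $|x-x'|\le h_0$, then $|f(x)-f(x')|\le8\varepsilon$.*

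*Proof.* For $0\le h\le h_0$, apply (10) and (11) to $(x+h,\frac15,z)$ and $(x,\frac15+h,z)$, where $z=\frac45-x-h$. This gives
$$|f(x+h)-f(x)-\eta(h)|\le2\varepsilon.$$
In particular, $|\eta(h+h')-\eta(h)-\eta(h')|\le2\varepsilon$ for $h,h'\in[0,h_0]$.

Let $W=\sup_{[0,h_0]}|\eta|$, which is finite. For $h\le h_0/2$ we get $|\eta(h)|\le W/2+\varepsilon$. For larger $h$ we get $|\eta(h)|\le|\eta(h_0-h)|+2\varepsilon$. Hence $W\le6\varepsilon$. ∎

Let $M_*$ be a large universal constant, fixed in the next subsection.

**Lemma 5.3.** *If $M(y)<M_*$, then $E_{y,k}(f)\le C\varepsilon$ for all $k$.*

*Proof.* By (1), $r(y)\le C(\sqrt{y(1-y)/n}+1/n)$. Hence both $\sqrt x$ and $\sqrt{1-x}$ vary by at most $C/\sqrt n$ on $I_y$.

Suppose that $x,x'\le3/5$ and $|\sqrt x-\sqrt{x'}|\le C/\sqrt n$. Compare $(x,\frac{1-x}2,\frac{1-x}2)$ with the analogous spectrum for $x'$. Then (10), (11) and Lemma 5.2 give $|f(x)-f(x')|\le C\varepsilon$.

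If $I_y\not\subset[0,3/5]$, then $I_y\subset[2/5,1]$. In that case compare $(x,1-x)$ with $(x',1-x')$, and apply the previous paragraph to $1-x$ and $1-x'$.

In either case $f$ oscillates by at most $C\varepsilon$ on $I_y$. Finally, $w_{y,k}\ge1/M(y)-2r(y)\ge1/(2M_*)$ there. ∎

### 5.3 Moving many eigenvalues

Now fix $y$ with $M=M(y)\ge M_*$, and write $r=r(y)$ and $b=b(y)$. By (1), $nr^2\le CMb$. For a signed measure $\nu$, write $\nu(h)=\int h\,\mathrm d\nu$.

**Proposition 5.4.** *Let $\nu$ be an integer-valued signed measure on at most $\log_2M+4$ points of $I_y$. Suppose that*
$$\nu(1)=0,\qquad|\nu|(x+1/d)\le\tfrac15,\qquad|\nu((x-y)^j)|\le(8r)^j\quad(j\ge1).$$
*Then $|\nu(f)|\le C\varepsilon$.*

*Proof.* We build a path of spectra, indexed by $t\in[0,1]$, from three groups of eigenvalues.

*The signal.* These eigenvalues start with counting measure $\nu^-$ and end with $\nu^+$. Matching them in increasing order produces at most $\log_2M+4$ routes $x\to x'$.

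Split each route into batches of size $\lfloor b/\max(x,x')\rfloor$, with one smaller batch if necessary. Since $|\nu|(x/b)\le M$, there are at most $CM$ batches in total. By (3), a batch of size $v$ satisfies
$$v|x-x'|\le6r,\qquad\sqrt v\,\big|\sqrt x-\sqrt{x'}\big|\le6r/\sqrt b.\tag{12}$$

All routes run in parallel. Within a route, the batches move one after another at constant speed, each for a time proportional to its size.

Use the coordinate $\zeta=(x-y)/r-3$, which lies in $[-4,-2]$ on the window. Whenever a route finishes a batch, its contribution to $\sum\zeta^j$ equals the linear interpolation in $t$ of its initial and final contributions. By (12), the signal's sum $\sum\zeta^j$ therefore differs from its linear interpolation by a quantity $e_j(t)$ with
$$|e_j(t)|\le C^j\log M,\qquad e_j(0)=e_j(1)=0.$$

*The background.* Let $K=\lfloor c_0\log M\rfloor$ and $s=\lfloor M/(100K)\rfloor$. The background consists of $K$ nodes, each of multiplicity $s$. Initially their coordinates $\zeta_l$ are the roots of the Chebyshev polynomial $T_K$. At time $t$, we change the $j$-th power sum of the nodes by $-e_j(t)/s$, for $1\le j\le K$.

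We check that the nodes stay real. By Newton's identities, the change multiplies $\prod_l(1-\zeta_l\omega)$ by $\exp\big(\sum_{j\le K}e_j\omega^j/(js)\big)$, modulo $\omega^{K+1}$. On a small fixed circle this exponential is $1+O(\log M/s)$. By Cauchy's estimate, the monic node polynomial changes by at most $C^K\log M/s$ on $[-1,1]$.

Choose $c_0$ small and then $M_*$ large, so that $K\ge1$ and this bound is below $2^{1-K}$. The polynomial then keeps the alternating signs of $2^{1-K}T_K$ at its $K+1$ extremal points. Its roots are thus simple, lie in $(-1,1)$, and are piecewise smooth in $t$. In the original coordinate, the nodes lie in $(y+2r,y+4r)\subset(b,4b)$. They return to their initial positions at $t=1$.

By construction, every fixed polynomial $P$ of degree at most $K$ satisfies
$$\sum_{\text{signal, background}}P'(\lambda_i)\dot\lambda_i=\nu(P).\tag{13}$$

*The reservoir.* The first two groups use at most $d/10+d/100$ eigenvalues and have mass at most $1/5+1/25$. Two equal eigenvalues in $[\frac15,\frac12]$ complete the trace to one. By (13) with $P(x)=x$, each moves monotonically by at most $4r\le8/\sqrt n$.

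*The change in a test.* Fix a test and a time $t$. By symmetry, $g_i$ depends only on the value of $\lambda_i$, so we write it as $g(\lambda_i)$. Let $h$ be the polynomial of degree less than $K$ that agrees with $g$ at the nodes. Put $R^2=Ksb/N$. Then $r/R\le C\kappa$.

A set $T$ of $j$ nodes corresponds to $s^j$ index sets. Proposition 5.1 gives
$$(j-1)!\,(sb/N)^j\sum_{|T|=j}g[T]^2\le1.$$
Since $K^{\underline j}\ge(K/e)^j$, the average of $g[T]^2$ over such sets is at most $j(e/R^2)^j$. Averaging Newton's interpolation formula over all orders of the nodes now gives
$$|h(z)|\le\sum_{j=1}^K(20r)^{j-1}\sqrt j\,(\sqrt e/R)^j\le C/R\qquad(|z-y|\le16r).\tag{14}$$

Next, let a batch of size $v$ be at position $x>0$. Apply Proposition 5.1 to the $vs^K$ sets that contain one index from this batch and one from each node:
$$vK!\,\frac xN\Big(\frac{sb}N\Big)^Kg[x,\text{nodes}]^2\le1.$$
The interpolation remainder formula gives
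$$|g(x)-h(x)|\le\sqrt{\frac N{vx}}\,(C\kappa)^K.\tag{15}$$

The trace is constant along the path, so $\dot F=\sum_ig(\lambda_i)\dot\lambda_i$. We split this sum into three parts.

- The reservoir contributes at most $C\kappa$ in total, because $|g|\le C\sqrt N$ there.
- On the signal and the background, first replace $g$ by $h$. By (13), the result is $\nu(P)$, where $P'=h$. By (14), Cauchy's estimate and the hypothesis on $\nu$,
$$|\nu(P)|\le\frac CR\sum_{j\ge1}(16r)^{1-j}(8r)^j\le C\kappa.$$
- The difference $g-h$ vanishes on the background. By (15) and (12), its contribution over the whole journey of one batch is at most $C\sqrt{Nr^2/b}\,(C\kappa)^K\le C\sqrt M(C\kappa)^K$. There are at most $CM$ batches, and $M\le e^{2K/c_0}$. For small $\kappa$, the total is at most $C\kappa$.

Thus every test changes by at most $C\kappa<1/3$. The spectral sum changes by $\nu(f)$ plus the change on the reservoir, which is at most $C\varepsilon$ by Lemma 5.2. Now apply (10). ∎

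### 5.4 Duality and rounding

**Proposition 5.5.** *If $M(y)\ge M_*$, then $E_{y,k}(f)\le C\varepsilon$ for all $k$.*

*Proof.* Applying Proposition 5.4 to differences of two point masses shows that $|f-f(y)|\le C\varepsilon$ on $I_y$. By (2), $E_{y,k}\le2E_{y,k(y)}$ for $k>k(y)$, so we may assume $k\le k(y)$.

Let $0<E<E_{y,k}(f)$. In the space of polynomials of degree at most $k$, the slabs
$$\{q:|f(x)-q(x)|\le Ew_{y,k}(x)\},\qquad x\in I_y,$$
have empty intersection. Any $k+1$ of them have compact intersection, so by Helly's theorem some $k+2$ already have empty intersection. Linear programming duality gives a signed measure $\mu$ on these points that annihilates all polynomials of degree at most $k$ and satisfies
$$|\mu|(w_{y,k})=1/10,\qquad\mu(f)\ge E/10.$$

Let $a=\min I_y$. By (3), $|(x-y)^j-(a-y)^j|\le6jr^jx/b$ on $I_y$. Since $\mu(1)=0$ and $|\mu|(x/b)\le2^k/10$, we obtain
$$|\mu((x-y)^j)|\le j2^kr^j\le(4r)^j\qquad(j>k).$$
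For $j\le k$, these moments vanish.

We round $\mu$ by the method of Beck and Fiala [BF81]. Consider the following functions on its support, in this order:
$$h_1=1,\qquad h_2=f-f(y),\qquad h_3=(x+1/d)\operatorname{sgn}\mu(\{x\}),\qquad h_{3+j}=(x-y)^j.$$
While $l\ge1$ of the weights are non-integral, move them in a direction that preserves the integrals of $h_1,\dots,h_{l-1}$, until one more weight becomes an integer. Call the final measure $\nu$.

Each weight is rounded to an adjacent integer, so none changes to the opposite sign. The integral of $h_i$ is preserved until at most $i$ weights remain non-integral. Hence
$$|\nu(h_i)-\mu(h_i)|\le i\max|h_i|,$$
and the inequality is strict for $i=1$. It follows that
$$\nu(1)=0,\qquad|\nu|(x+1/d)\le\frac1{10}+\frac6M\le\frac15,\qquad|\nu((x-y)^j)|\le(4r)^j+(j+3)r^j\le(8r)^j,$$
and that $|\nu(f)-\mu(f)|\le C\varepsilon$. Proposition 5.4 now gives $E\le C\varepsilon$. ∎

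## 6 Proof of the main theorems

*Proof of Theorem 1.2.* Part 1 follows from Propositions 3.2 and 3.3. For part 2, Lemma 5.3 and Proposition 5.5 bound every $E_{y,k}$ by $C\varepsilon$, after subtraction of the single linear function chosen in Section 5.2. Hence $\mathcal A_n(f)\le C\varepsilon$. ∎

*Proof of Theorem 1.1.* Let $C$ be the constant of Theorem 1.2, taken to be an integer, and put $n=CN$. Part 2 gives $\mathcal A_n(f)\le C\varepsilon$. Part 1 then gives a polynomial estimator that uses $C^2N$ samples and has error at most $2C^2\varepsilon$. ∎

Corollary 1.3 is proved in Appendix B.

## A Proof of the glued-polynomial bounds

We use Bernstein's growth inequality: a polynomial of degree $k$ that is bounded by one on $[-1,1]$ is at most $|\zeta+\sqrt{\zeta^2-1}|^k$ at $\zeta\in\mathbb C$, for the branch of modulus at least one. In particular, it is at most
$$\min\Big\{(1+2|\zeta|)^k,\ \exp\big(Ck\sqrt{\operatorname{dist}(\zeta,[-1,1])}\big)\Big\}.\tag{16}$$

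The degree bound in Lemma 3.1 follows from $k_m\le CM_m$ and $M_m\le\sqrt n$.

### A.1 The grid

By (1), $r(y)/2\le r(x)\le5r(y)/4$ whenever $|x-y|\le r(y)/16$. The grid gaps next to $y_m$ therefore lie between $r_m/200$ and $r_m/40$.

For $0<m<J$, the interval $|x-y_m|\le r_m/200$ is contained in $I_{y_{m-1}}\cap I_{y_m}$, and $M_{m-1}\asymp M_m$. By (2) and (4), the polynomial $\Delta_m=Q_m-Q_{m-1}$ satisfies
$$\deg\Delta_m\le Ck_m,\qquad|\Delta_m(x)|\le C\varepsilon/M_m\quad\text{for real }|x-y_m|\le r_m/200.\tag{17}$$

For $x\in[0,1]$, put $u_m=|x-y_m|/r_m$. If $u_m\le U$, then (1) gives $|x-y_m|\le C(1+U)^2r(x)$ and $r_m\ge r(x)/(1+\sqrt U)$. At most $C(1+U)^3$ grid points satisfy this. Hence
$$\sum_m(1+u_m)e^{-u_m}\le C.\tag{18}$$

### A.2 Complex bounds

Let $\delta$ be a small constant, chosen after $B$. Assume first that
$$\delta r(0)\le x\le1-\delta r(1),\qquad|z-x|\le4\delta r(x)+\sqrt{jx(1-x)/n}.\tag{19}$$
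By (1), $x(1-x)\ge c\delta\sigma(x)$. If $y_l\le x<y_{l+1}$, then
$$p(z)=Q_l(z)+\sum_m\Gamma_m(z),\qquad\Gamma_m(z)=\Delta_m(z)\big(\Phi_m(z)-\mathbf 1[x\ge y_m]\big).$$

Fix $m$ and write $u=u_m$. Let $\pi_m$ be the probability that $\operatorname{Bin}(D_m,x)/D_m$ falls on the other side of the threshold $y_m$ from $x$. Cauchy–Schwarz gives
$$\big|\Phi_m(z)-\mathbf 1[x\ge y_m]\big|^2\le\pi_m\left(1+\frac{|z-x|^2}{x(1-x)}\right)^{D_m}.$$
For $t$ between $x$ and $y_m$, we have $t(1-t)\le(1+u)\sigma(y_m)$. The Chernoff bound and (1) therefore give
$$\pi_m\le\exp\left(-\frac{cBk_mu^2}{1+u}\right),\qquad\frac{D_m|z-x|^2}{x(1-x)}\le CB\delta k_m(1+u)+CBj.$$
Similarly,
$$|z-y_m|/r_m\le u+4\delta(1+\sqrt u)+C\sqrt{j(1+u)/M_m}.$$
Since $k_m\le C\sqrt{M_m}$, (16) and (17) give $|\Delta_m(z)|\le C^j\varepsilon M_m^{-1}e^{Ck_m(u+\delta)}$. Altogether,
$$|\Gamma_m(z)|\le e^{CBj}\frac{\varepsilon}{M_m}e^{k_m\psi(u)},\qquad\psi(u)=Cu+CB\delta(1+u)-\frac{cBu^2}{1+u},$$
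with $c,C$ independent of $B$ and $\delta$.

Choose $B$ large and then $\delta$ small, so that $\psi(u)\le\frac12-u$ for all $u\ge0$, and $\psi(u)\le-u$ for $u\ge1/400$. Using $e^{k_m/2}\le CM_m$ and (1), we obtain
$$|\Gamma_m(z)|\le C^j\varepsilon e^{-u},\tag{20}$$
$$|\Gamma_m(z)|\le C^j\varepsilon\frac{(1+u)e^{-u}}{M(x)}\qquad\text{if }u\ge1/400.\tag{21}$$

It remains to bound $Q_l$. Write
$$Q_l=q_{y_l,0}+\sum_{i=1}^{k_l}\big(q_{y_l,i}-q_{y_l,i-1}\big).$$
The constant $q_{y_l,0}$ is within $3\varepsilon$ of $f(x)$. By (2) and (4), the $i$-th difference is at most $C\varepsilon2^{-i}$ on $I_{y_l}$. The distance from $z$ to this window is at most $C(\delta+\sqrt{j/M_l})r_l$. By (16), the $i$-th difference at $z$ is at most
$$C\varepsilon2^{-i}\exp\big(Ci\sqrt\delta+Ck_l(j/M_l)^{1/4}\big)\le C^j\varepsilon2^{-i/2},$$
provided that $\delta$ is small. Together with (18) and (20), this proves
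$$|p(z)-f(x)|\le C^j\varepsilon\qquad\text{under (19)}.\tag{22}$$

If $x'$ lies in one of the two omitted end intervals, let $x$ be the nearest point allowed in (19). Its disc contains the disc of radius $\delta r(x')/2+\sqrt{jx'(1-x')/n}$ around $x'$. Cauchy's estimate now gives (6) at every point of $[0,1]$.

### A.3 Approximation

Take $j=1$ and $z=x$ in (19). By (17), the bound (21) then holds for $u<1/400$ as well. By (18),
$$|p(x)-Q_l(x)|\le C\varepsilon/M(x)\le C\varepsilon(x+1/d),$$
where we used $r(x)\le Cx$. Together with (2) and (4), this proves (5) in the range (19).

For $x>1-\delta r(1)$, (5) follows from (22), since $f$ oscillates by at most $6\varepsilon$ on $I_1$.

Finally, take the base point $\delta r(0)$ in (19). For small $\delta$, all $u_m$ with $0<m<J$ are at least $1/400$. By (21), $|p-Q_0|\le C\varepsilon/M(0)$ on $|z|\le\delta r(0)$. This difference vanishes at zero, because every $\Phi_m(0)=0$. For $0\le x\le\delta r(0)$, the Schwarz lemma gives
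$$|p(x)-Q_0(x)|\le\frac{C\varepsilon x}{r(0)M(0)}\le C\varepsilon(x+1/d).$$
This completes the proof of Lemma 3.1. ∎

## B Proof of Corollary 1.3

Constants in this appendix may depend on $\alpha$. The claimed rate changes by at most a constant factor when $n$ does. By Theorem 1.2, it therefore suffices to show that $\mathcal A_n(x^\alpha)$ has this order.

Put $L=\log\min\{d,n\}$, $M=M(0)\asymp\min\{d,\sqrt n\}$ and $\Lambda=\sup_{0<x\le\tau}x^\alpha/(x+1/d)$. Then
$$\Lambda\ge cM\tau^\alpha\ge c\sqrt M\,r(0)^\alpha,\qquad\Lambda\asymp d^{1-\alpha}\min\{1,d\tau\}^\alpha\quad\text{if }\alpha<1.\tag{23}$$

### B.1 Upper bound

Suppose first that $y\ge4r(y)$. Taylor expansion at $y$ gives $E_{y,k}\le Cy^{\alpha-1}r(y)$. By (1), $y\ge r(0)$ and $r(y)\le2\min\{\sqrt{r(0)y},n^{-1/2}\}$. The resulting bound is a piecewise power of $y$, with its break at $1/(nr(0))\ge1/d$. Checking the endpoints and the break gives
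$$E_{y,k}\le Cr(0)^\alpha+C(1+d^{1-\alpha})/\sqrt n,$$
which suffices by (23).

Now suppose that $y<4r(y)$, so that $b=b(y)\asymp r(0)$. Let $a=\lceil\alpha\rceil$. For $k\ge1$, put $l=\lceil k/2\rceil$ and $P(x)=(1-T_l(1-2x/b))^a$. We have
$$x^\alpha=c_\alpha\int_0^\infty\frac{x^a\,t^{\alpha-a}}{x+t}\,\mathrm dt.$$
Replacing $x^a$ by $x^a-(-t)^aP(x)/P(-t)$ turns the integral into a polynomial of degree at most $k$. On $[0,b]$,
$$|t^aP(x)/P(-t)|\le\min\{x,b/l^2\}^a.$$
The approximation error is therefore at most $\min\{x,b/l^2\}^\alpha$. For $k=0$, use the zero polynomial. In both cases,
$$E_{y,k}\le\sup_{0<x\le Cb/(k+1)^2}\frac{x^\alpha}{w_{y,k}(x)}.$$

If $2^k\ge\sqrt M$, then $k+1\ge cL$, and this is at most $C\Lambda$. Otherwise it is at most $C2^kb^\alpha$ for $\alpha>1$. For $\alpha<1$, the weighted AM–GM inequality bounds it by $d^{1-\alpha}(2^kb)^\alpha$. Both bounds are at most $C\Lambda$, by (23) and $\sqrt M\,r(0)\le C\min\{1,d\tau\}$.

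### B.2 Lower bound

Fix any subtracted linear function and any $x_*\in(0,\tau]$. Suppose that $E_{0,k(0)}<\eta x_*^\alpha/(x_*+1/d)$ for some $\eta\le1$. Substituting $x=x_*t$ and using (2), we obtain a polynomial $Q$ of degree at most $CL$ with
$$|t^\alpha-Q(t)|\le2\eta(1+t)\qquad(0\le t\le L^2).$$

The rational function $Q(t)/(t+2)^2$ is bounded by a constant on $[0,L^2]$. By the maximum principle, its log-modulus elsewhere is at most $C+CL\,\mathcal G_\infty+2\mathcal G_{-2}$. Here $\mathcal G_\infty$ and $\mathcal G_{-2}$ are the Green functions of the complement of $[0,L^2]$ with the indicated poles. On the unit disc, $\mathcal G_\infty\le C/L$ and $\mathcal G_{-2}\le C$. Hence $|Q|\le C$ there.

If $\eta$ could be arbitrarily small, Montel's theorem would extend $t^\alpha$ holomorphically to the unit disc, which is impossible. Thus $\mathcal A_n\ge c\Lambda$.

Finally, take $k=0$, for which the weight is at most $3$. The slopes of $x^\alpha$ on $I_{1/4}$ and $I_{1/2}$ differ by at least a constant, and no linear function cancels both. This gives $\mathcal A_n\ge c/\sqrt n$. If $\alpha<1$ and $n\ge Cd^2$, the windows $I_{1/d}$ and $I_{2/d}$ likewise give $\mathcal A_n\ge cd^{1-\alpha}/\sqrt n$. If $\alpha<1$ and $n<Cd^2$, then $d\tau\ge c/L^2$, and the same bound follows from (23). ∎
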